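\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\LB}{LB}
\DeclareMathOperator{\vex}{vex}
\let\leq\leqslant
\let\geq\geqslant
\let\eps\varepsilon

\title[Convex hulls for joins of line graphs]{Convex hulls for quadratic functions with unit coefficients: line graphs joined to independent sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Harris and Kalinowski described the convex hull of the graph of $f(\vect x)=\sum_{ij\in E}x_ix_j$ for even wheels and for complete split graphs, by two separate arguments. Both kinds of graph arise by joining an independent set of size $m$ to the line graph of a bipartite graph $B$. We ask whether this common structure is the reason why McCormick and clique inequalities suffice. For $m=1$ they suffice for every bipartite $B$. For $m\geq2$ they suffice if every component of $B$ has at most one node of degree greater than two, while two such nodes, at any distance, can make even the Boros--Hammer inequalities insufficient. The method also solves two problems of Harris and Kalinowski, including the one on odd wheels.
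\end{abstract}

\maketitle

\section{Introduction}

Relaxations of nonconvex quadratic programs are usually built from variables $y_{ij}$ that stand for the products $x_ix_j$, so it is useful to know which inequalities in these variables convexify a given function. Let $G=(V,E)$ be a graph on $V=[n]$, let $f(\vect x)=\sum_{ij\in E}x_ix_j$, and let $X(f)$ be the convex hull of the graph of $f$ over $[0,1]^n$. This is a polytope whose vertices lie over the binary points~\cite{Rikun,Sherali}. Its lower boundary is the convex envelope $\vex f$, and its upper boundary is $\sum_{ij\in E}\min\{x_i,x_j\}$~\cite{LNL,MF}.

We write $E^*(W)$ for the set of all pairs in $W\subseteq V$ and $E(W)=E\cap E^*(W)$. Sums of coordinates are abbreviated as $x(W)$ or $y(F)$, and $s^\pm=\max\{\pm s,0\}$. The Boolean quadric polytope $\mathit{BQP}_n$ is the convex hull of the binary points $(\vect x,\vect y)$ with $y_{ij}=x_ix_j$. It satisfies the \emph{McCormick inequalities} $(x_i+x_j-1)^+\leq y_{ij}\leq\min\{x_i,x_j\}$ and Padberg's \emph{clique inequalities} $y(E^*(W))\geq\alpha x(W)-\binom{\alpha+1}{2}$ for integers $\alpha\geq0$~\cite{Padberg}. Call a polytope $P\supseteq\mathit{BQP}_n$ \emph{exact} if its image under $(\vect x,\vect y)\mapsto(\vect x,y(E))$ is $X(f)$. If $P$ satisfies the McCormick inequalities, this means that
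\[\LB_P(\vect x):=\min\{y(E):(\vect x,\vect y)\in P\}\geq\vex f(\vect x)\qquad\text{for all }\vect x\in[0,1]^n.\]

The McCormick inequalities are exact for bipartite graphs~\cite{LNL}. Gupte et al.~\cite{Gupte} started a systematic search for exact relaxations and treated cacti and complete graphs minus an edge. Harris and Kalinowski~\cite{HK} proved that McCormick and clique inequalities are exact for two further families. For even wheels it is enough to take the polytope $T(G)$ given by the McCormick inequalities and $y_{ij}+y_{ik}+y_{jk}\geq x_i+x_j+x_k-1$ for the triangles of $G$. For complete split graphs they also use sets $W$ that contain non-edges. The first proof analyzes cycles in a flow network, and the second analyzes a greedy algorithm.

What do these two families have in common? An even cycle is its own line graph, and a clique is the line graph of a star. So both are instances of the following construction with $B$ bipartite.

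\begin{definition}
Let $B$ be a simple graph with node set $N$, edge set $V_1$ and no isolated nodes. For $v\in N$ let $K_v\subseteq V_1$ be the set of edges at $v$, and let $d_v=|K_v|$. We call $v$ a \emph{branch node} if $d_v\geq3$. For $m\geq1$, the graph $G(B,m)$ consists of the line graph of $B$ on $V_1$, an independent set $V_2=[m]$, and all edges between $V_1$ and $V_2$. The polytope $P(B,m)$ is given by the McCormick inequalities and
\begin{equation}\label{eq:clique}
y(E^*(K_v\cup S))\geq\alpha x(K_v\cup S)-\binom{\alpha+1}{2}
\end{equation}
for all $v\in N$, $S\subseteq V_2$ and integers $\alpha$ with $\max\{1,|S|\}\leq\alpha\leq d_v-1$.
\end{definition}

We ask whether $P(B,m)$ is exact for $G(B,m)$ whenever $B$ is bipartite. For $m=1$ the answer is yes, and there is a formula for the envelope. Put $\kappa(s)=\max\{\alpha s-\binom{\alpha+1}{2}:\alpha=0,1,\dots\}$.

\begin{theorem}\label{thm:cone}
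For every bipartite graph $B$, the polytope $P(B,1)$ is exact. Moreover, $\vex f(\vect x)=\max_{U\subseteq N}\phi(U)$, where
\[\phi(U)=\sum_{v\in U}\kappa(x(K_v)+x_1)+\sum_{v\notin U}\kappa(x(K_v))+\sum_{\substack{i=uv\in V_1\\u,v\notin U}}(x_i+x_1-1)^+-\sum_{\substack{i=uv\in V_1\\u,v\in U}}\min\{x_i,x_1\}.\]
\end{theorem}

Here there are fewer than $4n$ inequalities~\eqref{eq:clique}, and they involve only variables for vertices and edges of $G$. The formula shows that the affine pieces of $\vex f$ have integer coefficients, and it can be evaluated by one minimum cut computation.

\begin{example}
If $B$ is complete bipartite with $r$ nodes on each side, then $V_1$ is the set of cells of an $r\times r$ array. The function $f$ is $x_1x(V_1)$ plus the sum of all products of two cells in a common row or column. In contrast to wheels, these graphs have unbounded tree-width. Still, $4r(r-1)$ clique inequalities suffice.
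\end{example}

Our second result contains both families from~\cite{HK}.

\begin{theorem}\label{thm:one}
If $B$ is bipartite and every component of $B$ has at most one branch node, then $P(B,m)$ is exact for every $m$.
\end{theorem}

If $B$ is an even cycle, then~\eqref{eq:clique} consists of McCormick and triangle inequalities. Hence $T(G)$ is exact for the join of an even cycle and any independent set, which solves Problem~3 of~\cite{HK}.

The two theorems cannot be merged, even if many more inequalities are allowed. The \emph{Boros--Hammer inequalities}~\cite{BH} are obtained from
\begin{equation}\label{eq:BH}
\tfrac12(\vect b\cdot\vect x-\alpha)(\vect b\cdot\vect x-\alpha-1)\geq0,\qquad\vect b\in\mathbb Z^n,\ \alpha\in\mathbb Z,
\end{equation}
by replacing $x_i^2$ with $x_i$ and $x_ix_j$ with $y_{ij}$. They include the McCormick inequalities and Padberg's triangle, clique, cut and generalized cut inequalities. Let $H_\ell$ be the tree obtained from a path of length $\ell\geq1$ by attaching two paths of length two at each of its ends.

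\begin{theorem}\label{thm:two}
If $m\geq2$ and $B$ contains some $H_\ell$ as a subgraph, then no finite system of Boros--Hammer inequalities is exact for $G(B,m)$.
\end{theorem}

Together, the three theorems give two characterizations. The first says that, in terms of degree bounds, the stars and even cycles behind~\cite{HK} represent the only two maximal cases for $m\geq2$.

\begin{corollary}\label{cor}\hfill
\begin{enumerate}[(i)]
\item Let $1\leq d\leq d'$. The polytope $P(B,m)$ is exact for all bipartite $B$ with degrees at most $d$ on one side and at most $d'$ on the other if and only if $m=1$, or $d=1$, or $d'\leq2$.
\item Let $m\geq2$, and let $B$ be bipartite with no cycle of length less than $10$ and no leaf adjacent to a branch node. Then $P(B,m)$ is exact if and only if every component of $B$ has at most one branch node.
\end{enumerate}
\end{corollary}

Finally, the method extends to odd cycles. The case $m=1$ of the next theorem solves Problem~1 of~\cite{HK}, where the $5$-wheel was checked by computer.

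\begin{theorem}\label{thm:odd}
Let $B$ be a cycle of length $2k+1$ and let $G=G(B,m)$. An exact polytope is obtained from $T(G)$ by adding, for all $j\in V_2$ and $j'\in V_2\setminus\{j\}$,
\begin{align}
y(E(V_1\cup\{j\}))&\geq x(V_1)+kx_j-k,\label{eq:o1}\\
y(E(V_1\cup\{j\}))&\geq2x(V_1)+(k+1)x_j-(2k+1),\label{eq:o2}\\
y(E(V_1\cup\{j,j'\}))&\geq2x(V_1)+(k+1)x_j+kx_{j'}-(2k+1).\label{eq:o3}
\end{align}
\end{theorem}

We take two ideas from~\cite{HK}: the vertices of $V_2$ are represented by nested sets, and the non-edges in~\eqref{eq:clique} are removed with the upper McCormick inequalities. Lemmas~\ref{lem:dual} and~\ref{lem:step} are instances of standard duality and proximity arguments for convex cost flows (see~\cite{Murota}), and we include their proofs. The main new step, in Section~\ref{sec:pot}, turns a monotone sequence of dual solutions into a combination of clique inequalities. Sections~\ref{sec:cone} to~\ref{sec:odd} prove the four theorems, and Section~\ref{sec:end} says what remains open.

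\section{Node potentials}\label{sec:pot}

In this section $B$ need not be bipartite. Fix $\vect x\in[0,1]^n$. By symmetry we may assume $x_1\geq\dots\geq x_m$. Put $\lambda_0=1-x_1$, $\lambda_t=x_t-x_{t+1}$ for $0<t<m$, and $\lambda_m=x_m$. For all numbers $a_0,\dots,a_m$,
\begin{equation}\label{eq:abel}
\sum_{t=0}^m\lambda_ta_t=a_0-\sum_{t=1}^m(a_{t-1}-a_t)x_t.
\end{equation}
For $\vect\xi\in\{0,1\}^{V_1}$, let $[t,\vect\xi]$ be the binary point that equals $\vect\xi$ on $V_1$ and has support $\{1,\dots,t\}$ in $V_2$. The value of $f$ there is $f_1(\vect\xi)+t\xi(V_1)$, where $f_1(\vect\xi)=\sum_{v\in N}\binom{\xi(K_v)}{2}$. For $\vect w\in\mathbb R^{V_1}$ define
\[g(\vect w)=\max_{\vect\xi\in\{0,1\}^{V_1}}\bigl(\vect w\cdot\vect\xi-f_1(\vect\xi)\bigr),\qquad\Psi(\vect w)=\sum_{i\in V_1}w_ix_i-\sum_{t=0}^m\lambda_tg(\vect w-t\one).\]

\begin{lemma}\label{lem:upper}
The function $\Psi$ attains its maximum, and $\vex f(\vect x)\leq\max\Psi$.
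\end{lemma}
\begin{proof}
Minimize $\sum\nu_{t,\vect\xi}f([t,\vect\xi])$ over $\vect\nu\geq\vect0$, subject to $\sum_{\vect\xi}\nu_{t,\vect\xi}=\lambda_t$ for all $t$ and $\sum_{t,\vect\xi}\nu_{t,\vect\xi}\xi_i=x_i$ for all $i\in V_1$. A product distribution is feasible. Every feasible solution writes $\vect x$ as a convex combination of binary points, so the minimum is at least $\vex f(\vect x)$. The dual linear program is the maximization of $\Psi$.
\end{proof}

A \emph{potential} is a vector $\vect p\in\mathbb R^N$ with $0\leq p_v\leq d_v-1$. Let $\psi$ be the convex function on $[0,\infty)$ that equals $\binom{\alpha+1}{2}$ at every integer $\alpha$ and is affine between consecutive integers. Its slope on $[k-1,k]$ is $k$. Put
\[r_i(\vect p,\vect w)=w_i-p_u-p_v\quad(i=uv\in V_1),\qquad D(\vect p,\vect w)=\sum_{v\in N}\psi(p_v)+\sum_{i\in V_1}r_i(\vect p,\vect w)^+.\]
Let $\hat g(\vect w)$ be the minimum of $D(\cdot,\vect w)$ over all potentials, and call the minimizers \emph{optimal for} $\vect w$.

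\begin{lemma}\label{lem:dual}
We have
\begin{equation}\label{eq:relax}
g(\vect w)\leq\hat g(\vect w)=\max_{\vect\xi\in[0,1]^{V_1}}\Bigl(\vect w\cdot\vect\xi-\sum_{v\in N}\sum_{k=1}^{d_v-1}(\xi(K_v)-k)^+\Bigr),
\end{equation}
and $g=\hat g$ if $B$ is bipartite. A binary vector $\vect\xi$ attains $g(\vect w)$ if, for some integral potential $\vect p$ and all $v$ and $i$,
\begin{equation}\label{eq:slack}
\xi(K_v)\in\{p_v,p_v+1\},\qquad r_i(\vect p,\vect w)>0\Rightarrow\xi_i=1,\qquad r_i(\vect p,\vect w)<0\Rightarrow\xi_i=0.
\end{equation}
\end{lemma}
\begin{proof}
For binary $\vect\xi$ the double sum equals $f_1(\vect\xi)$. Write the maximum as a linear program with variables $\eta_{vk}\geq0$ and constraints $\xi(K_v)-\eta_{vk}\leq k$. Its dual minimizes $\sum_{v,k}k\theta_{vk}+\sum_ir_i(\vect p,\vect w)^+$ over $\theta_{vk}\in[0,1]$, where $p_v=\sum_k\theta_{vk}$. For fixed $p_v$ the least value of $\sum_kk\theta_{vk}$ is $\psi(p_v)$, which proves~\eqref{eq:relax}. If $B$ is bipartite, the constraint matrix is totally unimodular, so there is a binary maximizer. Finally,~\eqref{eq:slack} gives $\binom{\xi(K_v)}{2}=p_v\xi(K_v)-\psi(p_v)$ and $r_i\xi_i=r_i^+$. Hence $\vect w\cdot\vect\xi-f_1(\vect\xi)=D(\vect p,\vect w)\geq g(\vect w)$.
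\end{proof}

\begin{lemma}\label{lem:main}
Let $\vect w\in\mathbb R^{V_1}$, and let $\vect p^0,\dots,\vect p^m$ be potentials such that
\begin{enumerate}[(i)]
\item $\delta_v^t:=p_v^{t-1}-p_v^t\in[0,1]$ for all $v\in N$ and $t\in[m]$, and
\item for every $i\in V_1$, the sequence $r_i^t:=r_i(\vect p^t,\vect w-t\one)$ is monotone in $t$.
\end{enumerate}
Then $\LB_{P(B,m)}(\vect x)\geq\sum_{i\in V_1}w_ix_i-\sum_{t=0}^m\lambda_tD(\vect p^t,\vect w-t\one)$.
\end{lemma}
\begin{proof}
Let $(\vect x,\vect y)\in P(B,m)$. For $i=uv$ put $\eps_i^t=r_i^{t-1}-r_i^t=1-\delta_u^t-\delta_v^t$. We claim that
\begin{align}
y(E^*(K_v))+\sum_{t=1}^m\delta_v^t\sum_{i\in K_v}y_{ti}&\geq p_v^0x(K_v)-\sum_{t=0}^m\lambda_t\psi(p_v^t)&&(v\in N),\label{eq:node}\\
\sum_{t=1}^m\eps_i^ty_{ti}&\geq r_i^0x_i-\sum_{t=0}^m\lambda_t(r_i^t)^+&&(i\in V_1).\label{eq:edge}
\end{align}
The left-hand sides add up to $y(E)$, and the right-hand sides add up to the required bound.

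For~\eqref{eq:node}, first suppose that all $p_v^t$ are integers. Let $\alpha=p_v^0$ and $S=\{t:\delta_v^t=1\}=\{t_1<\dots<t_s\}$. Then $s\leq\alpha\leq d_v-1$, so~\eqref{eq:clique} holds (trivially if $\alpha=0$). Subtracting $y(E^*(S))\leq\sum_{l=1}^s(l-1)x_{t_l}$ shows that the left-hand side of~\eqref{eq:node} is at least
\[\alpha x(K_v)-\psi(\alpha)+\sum_{l=1}^s(\alpha-l+1)x_{t_l}.\]
By~\eqref{eq:abel}, this is the right-hand side. In general, apply the integer case to the sequence $\lfloor p_v^t+\theta\rfloor$ and integrate over $\theta\in[0,1)$. The integrals of $\lfloor p+\theta\rfloor$ and $\psi(\lfloor p+\theta\rfloor)$ are $p$ and $\psi(p)$, so~\eqref{eq:node} follows.

For~\eqref{eq:edge}, write $r=r_i^0$ and $\eps_i^t=\beta_t+\gamma_t$, where $\beta_t=(r_i^{t-1})^+-(r_i^t)^+$ and $\gamma_t=(r_i^t)^--(r_i^{t-1})^-$. By~\eqref{eq:abel}, we have to show
\[\sum_t\beta_t(y_{ti}-x_t)+\sum_t\gamma_ty_{ti}\geq-r^+(1-x_i)-r^-x_i.\]
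If $r_i^t$ is non-increasing, then $\beta_t,\gamma_t\geq0$ and $\sum_t\beta_t\leq r^+$, and we use $y_{ti}-x_t\geq-(1-x_i)$ and $y_{ti}\geq0$. If it is non-decreasing, then $\beta_t,\gamma_t\leq0$ and $\sum_t\gamma_t\geq-r^-$, and we use $y_{ti}\leq x_t$ and $y_{ti}\leq x_i$.
\end{proof}

For bipartite $B$, these three lemmas reduce the exactness of $P(B,m)$ to the following task: given $\vect w$, find potentials $\vect p^t$ that are optimal for $\vect w-t\one$ and satisfy (i) and (ii).

\section{One universal vertex: Proof of Theorem~\ref{thm:cone}}\label{sec:cone}

Condition (i) can be met for every graph $B$.

\begin{lemma}\label{lem:step}
If $\vect p$ is optimal for $\vect w$, then $\vect p-\vect\delta$ is optimal for $\vect w-\one$ for some $\vect\delta\in[0,1]^N$.
\end{lemma}
\begin{proof}
Let $\vect q$ be optimal for $\vect w-\one$. Put $\Delta_v=p_v-q_v$ and $\delta_v=\langle\Delta_v\rangle$, where $\langle s\rangle=\min\{1,s^+\}$. The numbers $p_v-\delta_v$ and $q_v+\delta_v$ lie between $p_v$ and $q_v$, so they define potentials. It suffices to prove
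\[D(\vect p-\vect\delta,\vect w-\one)+D(\vect q+\vect\delta,\vect w)\leq D(\vect p,\vect w)+D(\vect q,\vect w-\one).\]
We compare the two sides term by term. For the node terms we use the convexity of $\psi$. For $i=uv$ put $r=r_i(\vect p,\vect w)$, $\sigma=\Delta_u+\Delta_v-1$ and $\sigma'=\delta_u+\delta_v-1=\langle\Delta_u\rangle-\langle1-\Delta_v\rangle$. The map $\langle\cdot\rangle$ is non-decreasing and $1$-Lipschitz, so $\sigma'$ lies between $0$ and $\sigma$. Convexity now gives $(r+\sigma')^++(r+\sigma-\sigma')^+\leq r^++(r+\sigma)^+$, which is the comparison for the edge $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
Let $\vect w$ maximize $\Psi$, let $\vect p^0$ be optimal for $\vect w$, and take $\vect p^1=\vect p^0-\vect\delta$ from Lemma~\ref{lem:step}. A sequence with two terms is monotone, so $P(B,1)$ is exact.

For $U\subseteq N$ we have
\[y(E)=\sum_{v\in U}y(E^*(K_v\cup\{1\}))+\sum_{v\notin U}y(E^*(K_v))+\sum_{i=uv:\,u,v\notin U}y_{1i}-\sum_{i=uv:\,u,v\in U}y_{1i}.\]
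On $\mathit{BQP}_n$ this is at least $\phi(U)$, so $\phi(U)\leq\vex f(\vect x)$. Conversely, the right-hand sides of~\eqref{eq:node} and~\eqref{eq:edge} add up to $\Psi(\vect w)\geq\vex f(\vect x)$. The right-hand side of~\eqref{eq:node} is an average of right-hand sides of clique inequalities, with weight $\delta_v$ on those with $S=\{1\}$. Inequality~\eqref{eq:edge} holds for every $y_{1i}$ within the McCormick bounds. So these right-hand sides are at most
\[\delta_v\kappa(x(K_v)+x_1)+(1-\delta_v)\kappa(x(K_v))\qquad\text{and}\qquad\eps_i^+(x_i+x_1-1)^+-\eps_i^-\min\{x_i,x_1\},\]
respectively, where $\eps_i=1-\delta_u-\delta_v$ for $i=uv$.

Choose $\theta\in[0,1)$ uniformly. Let $U$ consist of the nodes on one side of $B$ with $\theta<\delta_v$ and the nodes on the other side with $\theta\geq1-\delta_v$. Then $v\in U$ with probability $\delta_v$. An edge $i$ has no end in $U$ with probability $\eps_i^+$, and both ends in $U$ with probability $\eps_i^-$. Thus the expectation of $\phi(U)$ is at least $\vex f(\vect x)$.
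\end{proof}

The function $\phi$ is quadratic in the indicator vector of $U$, with coefficient $(x_i+x_1-1)^+-\min\{x_i,x_1\}\leq0$ for the edge $i$. After complementing the indicators on one side of $B$, its maximization is a minimum cut problem~\cite{PR}.

\section{One branch node: Proof of Theorem~\ref{thm:one}}\label{sec:one}

To obtain condition (ii), we choose the steps so that $\delta_u+\delta_v\leq1$ on every edge. This needs an invariant. Call $\vect p$ \emph{reduced for} $\vect w$ if it is optimal for $\vect w$ and every edge $i$ with $r_i(\vect p,\vect w)<0$ has an end $v$ with $d_v\leq2$ and $p_v=0$.

\begin{lemma}\label{lem:reduced}
Suppose that every component of $B$ either has no branch node, or is bipartite and has exactly one. Then for every $\vect w$ there are potentials $\vect p^0,\dots,\vect p^m$ that satisfy the conditions of Lemma~\ref{lem:main}, with $\vect p^t$ optimal for $\vect w-t\one$.
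\end{lemma}
\begin{proof}
We claim that if $\vect p$ is reduced for some $\vect w$, then there is $\vect\delta\in[0,1]^N$ such that $\vect p-\vect\delta$ is reduced for $\vect w-\one$ and $\delta_u+\delta_v\leq1$ for every edge $uv$. The claim implies the lemma. Indeed, for a large integer $M$, every optimal potential for $\vect w+M\one$ is reduced because all $r_i$ are positive. Starting there, we apply the claim $M+m$ times, and the numbers $r_i$ never increase.

To prove the claim, take a vector $\vect\delta^*$ from Lemma~\ref{lem:step}. By the assumption on $B$, there is $\vect\tau\in[0,1]^N$ with $\tau_u+\tau_v=1$ for all edges $uv$ and $\tau_v=\delta_v^*$ for all branch nodes $v$. (On a component without a branch node, take $\tau_v=1/2$.) Consider the vectors $\vect\delta\in[0,1]^N$ that agree with $\vect\tau$ at the branch nodes and for which $\vect p'=\vect p-\vect\delta$ is an optimal potential for $\vect w-\one$. They form a non-empty compact set. Choose one that minimizes $\sum_v|\delta_v-\tau_v|$. For an edge $i=uv$, write $r_i=r_i(\vect p,\vect w)$ and
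\[r_i'=r_i(\vect p',\vect w-\one)=r_i+\delta_u+\delta_v-1.\]
We rule out the two ways in which the claim could fail at $i$.
\begin{description}
\item[Case 1] $\delta_u+\delta_v>1$. Then $\delta_u,\delta_v>0$, so $p_u,p_v>0$. Since $\vect p$ is reduced, $r_i\geq0$, and hence $r_i'>0$. One end, say $v$, has $\delta_v>\tau_v$. It is not a branch node, so $p_v'<p_v\leq1$. Increase $p_v'$ by a small $\eps>0$. Then $\psi(p_v')$ grows by $\eps$, the term $(r_i')^+$ drops by $\eps$, and no other term of $D$ grows.
\item[Case 2] $r_i'<0$, and $\vect p'$ is positive at every end of $i$ that is not a branch node. Then so is $\vect p$, hence $r_i\geq0$ and $\delta_u+\delta_v<1$. One end, say $v$, has $\delta_v<\tau_v$. It is not a branch node, so $0<p_v'\leq1$. Decrease $p_v'$ by a small $\eps>0$. Then $\psi(p_v')$ drops by $\eps$ and $(r_i')^+$ remains zero. There is at most one other edge at $v$, and its term grows by at most $\eps$.
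\end{description}
In both cases $\vect p'$ stays optimal while $\vect\delta$ moves closer to $\vect\tau$, a contradiction.
\end{proof}

Theorem~\ref{thm:one} follows from Lemmas~\ref{lem:upper}, \ref{lem:dual}, \ref{lem:main} and~\ref{lem:reduced}.

\section{Two branch nodes: Proof of Theorem~\ref{thm:two}}\label{sec:two}

We first take $B=H_\ell$ and $m=2$. We construct a face of $X(f)$ and then examine all Boros--Hammer inequalities that are tight on it.

Let the central path be $v_0v_1\dots v_\ell$, with edges $e_h=v_{h-1}v_h$. Each of the four attached paths has an \emph{inner} edge $a_s$, a \emph{middle} node and an \emph{outer} edge $a_s'$. The edges $a_1,a_2$ meet $v_0$, and $a_3,a_4$ meet $v_\ell$. Call $v_0$ \emph{heavy}. Call $v_\ell$ \emph{heavy} if $\ell$ is odd and \emph{light} if $\ell$ is even. The two paths attached at a heavy (light) node form a heavy (light) \emph{side}. Define three potentials as follows.
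\begin{center}
\begin{tabular}{lc}
\toprule
node $v$&$(p_v^0,p_v^1,p_v^2)$\\
\midrule
heavy nodes&$(2,1,1)$\\
light node, middle nodes on a heavy side, $v_h$ with $0<h<\ell$ odd&$(1,1,0)$\\
middle nodes on a light side, $v_h$ with $0<h<\ell$ even&$(1,0,0)$\\
leaves&$(0,0,0)$\\
\bottomrule
\end{tabular}
\end{center}
For $i=uv$ put $w_i=p_u^0+p_v^0$, except that $w_i=2$ for the outer edges on a heavy side. Then $(r_i^0,r_i^1,r_i^2)$ is $(1,0,0)$ for these edges and $(0,0,-1)$ for the outer edges on a light side. It is $(0,(-1)^{\ell+1},0)$ for $e_\ell$, and $(0,0,0)$ for all other edges. So monotonicity fails only at $e_\ell$.

Let $Z_t$ be the set of binary vectors satisfying~\eqref{eq:slack} for $\vect p^t$ and $\vect w-t\one$. Viewed as subgraphs of $H_\ell$, they are described as follows.
\begin{itemize}
\item In $Z_0$, heavy nodes have degree $2$ or $3$, all other non-leaves have degree $1$ or $2$, and the outer edges on heavy sides are present.
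\item In $Z_1$, the edge $e_h$ is present exactly when $h$ is odd, as one sees by going backwards from $e_\ell$. The remaining conditions concern the two sides separately. On a heavy side, at most one inner edge is present and both middle nodes are covered. On a light side, the same holds for the complementary edge set.
\item In $Z_2$, heavy nodes have degree $1$ or $2$, all other nodes have degree at most $1$, and the outer edges on a light side are absent.
\end{itemize}
For even $\ell$, reflecting the tree and complementing the edge set interchanges $Z_0$ and $Z_2$. Call a set of edges \emph{free} in $Z_t$ if some $\vect\xi\in Z_t$ stays in $Z_t$ under every change of the coordinates in this set.

\begin{lemma}\label{lem:free}\hfill
\begin{enumerate}[(i)]
\item Every edge that is not outer is free in $Z_0$ and in $Z_2$. Inner and outer edges are free in $Z_1$. Every outer edge is free in $Z_0$ or in $Z_2$.
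\item Any two disjoint edges form a free set in some $Z_t$.
\item For every non-leaf $v$ there is a $t$ such that every non-empty proper subset of $K_v$ is the intersection of $K_v$ with a member of $Z_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I$ be a matching with at most two edges and no outer edge of a light side. At each heavy node, choose an inner edge whose middle node is not covered by $I$. This is impossible only if both edges of $I$ lie on that side, and then we choose the edge of the central path at that node instead. The chosen edges together with any subset of $I$ form a member of $Z_2$. So $I$ is free in $Z_2$.

For even $\ell$, symmetry gives the same statement for $Z_0$ with ``heavy'' in place of ``light''. For odd $\ell$, the vector $\one$ lies in $Z_0$ and stays there if we delete any one edge that is not outer. In $Z_1$, the pattern $\{a_1,a_1',a_2'\}$ on a heavy side allows us to delete either $a_1$ or $a_1'$, and the other inner and outer edges are symmetric or complementary. This proves (i). It also proves (ii), because the only pairs not yet covered consist of one outer edge from each side, and the sides are independent in $Z_1$.

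For (iii), by symmetry we may assume that $v$ is neither the light node nor a middle node on its side. Then the given subset extends to a member of $Z_2$ by adding, at every uncovered heavy node, an inner edge that does not meet $v$.
\end{proof}

For a quadratic polynomial $q$, let $q_{i,j}$ be the coefficient of $x_ix_j$. Recall that $V_2=\{1,2\}$, and define
\[\Lambda(q)=\sum_{h=1}^{\ell}(-1)^{h+1}q_{1,e_h}-q_{1,2}-\begin{cases}q_{a_1,a_2}&\text{if $\ell$ is even},\\q_{a_1,a_2}+q_{a_3,a_4}&\text{if $\ell$ is odd}.\end{cases}\]
The function $f$ of $G(H_\ell,2)$ has $\Lambda(f)=-1$. Let $Z=\{[t,\vect\xi]:0\leq t\leq2,\ \vect\xi\in Z_t\}$.

\begin{lemma}\label{lem:Lambda}
If the polynomial $q$ on the left of~\eqref{eq:BH} vanishes on $Z$, then $\Lambda(q)\geq0$.
\end{lemma}
\begin{proof}
We have $q_{i,j}=b_ib_j$, and the values of $\vect b\cdot\vect x$ on $Z$ differ by at most one. Both properties are preserved if we replace $\vect b$ by $-\vect b$. Every free set $I$ satisfies $\sum_{i\in I}|b_i|\leq1$. By Lemma~\ref{lem:free}, $|b_i|\leq1$ on $V_1$, and the set $J=\{i\in V_1:b_i\neq0\}$ contains no two disjoint edges. As $H_\ell$ is a tree, $J\subseteq K_v$ for some $v$.

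Put $\beta(\vect\xi)=\sum_{i\in V_1}b_i\xi_i$. If $s<t$ and $\beta$ is non-constant on both $Z_s$ and $Z_t$, then
\begin{equation}\label{eq:shift}
b_{s+1}+\dots+b_t=\min_{Z_s}\beta-\min_{Z_t}\beta.
\end{equation}
Note also that integers with $|b_1+b_2|\leq1$ satisfy $b_1b_2\leq0$.
\begin{description}
\item[Case 1] $J=\emptyset$. Then $|b_1+b_2|\leq1$ and $\Lambda(q)=-b_1b_2\geq0$.
\item[Case 2] $J=\{i\}$. We apply Lemma~\ref{lem:free}(i) and~\eqref{eq:shift}. If $i$ is outer, then $b_1=0$ or $b_2=0$, so $\Lambda(q)=0$. Otherwise $b_2=-b_1$, so $\Lambda(q)\geq b_1^2-|b_1|\geq0$.
\item[Case 3] $|J|\geq2$. Lemma~\ref{lem:free}(iii), applied to singletons, shows that the $b_i$ with $i\in J$ have the same sign. Say they equal $1$. Applied to $J$ and $K_v\setminus J$, it shows that $J=K_v$. Now~\eqref{eq:shift} gives $b_1+b_2=p_v^0-p_v^2=1$, so $-b_1b_2\geq0$. The other terms of $\Lambda(q)$ add up to zero. If $d_v=2$, they vanish or cancel. If $d_v=3$, then $\beta$ is also non-constant on $Z_1$, so $b_1=p_v^0-p_v^1$. Their sum is therefore $b_1-1=0$ at a heavy node and $-b_1=0$ at a light node.\qedhere
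\end{description}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The graph $G'=G(H_\ell,2)$ is an induced subgraph of $G(B,m)$. Let $f'$ be its function. With $g$ and $\vect w$ as above for $H_\ell$, put $g_t=g(\vect w-t\one)$ and
\[L(\vect x)=\sum_iw_ix_i+(g_0-g_1)x_1+(g_1-g_2)x_2-g_0.\]
By the definition of $g$, we have $f'\geq L$ at the points $[t,\vect\xi]$, and Lemma~\ref{lem:dual} gives equality on $Z$. At binary points with $(x_1,x_2)=(0,1)$ we have $f'-L\geq g_0-2g_1+g_2\geq0$, because $g$ is convex. Since $f\geq f'$, it follows that $\vex f\geq L$.

Suppose a finite system of Boros--Hammer inequalities is exact. We may assume that it includes the McCormick inequalities, which imply all variable bounds. By Farkas' lemma, $y(E)-L(\vect x)$ is a non-negative constant plus a positive combination of left-hand sides from the system. Substitute $y_{ij}=x_ix_j$ and set the variables outside $G'$ to zero. Up to replacing $x_i^2$ by $x_i$, this writes $f'-L$ as a non-negative constant plus a positive combination of polynomials of the form~\eqref{eq:BH}. All of them vanish on $Z$. Lemma~\ref{lem:Lambda} gives $\Lambda(f'-L)\geq0$, but $\Lambda(f'-L)=\Lambda(f')=-1$.
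\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Sufficiency follows from Theorems~\ref{thm:cone} and~\ref{thm:one}. For necessity in (i), apply Theorem~\ref{thm:two} to $H_2$, whose two sides have maximum degrees $2$ and $3$. For (ii), take a shortest path between two branch nodes in one component. At each end, add two further edges and continue each of them by one more edge. If two nodes of this configuration coincided, their points of attachment to the path would be at distance at most $4$, and $B$ would have a cycle of length at most $8$. So $B$ contains some $H_\ell$.
\end{proof}

\section{Odd wheels: Proof of Theorem~\ref{thm:odd}}\label{sec:odd}

Let $B$ be a cycle of length $\ell=2k+1$. Its incidence matrix is non-singular, so $c_{uv}(\vect\gamma)=\gamma_u+\gamma_v$ defines a linear bijection $\vect c:\mathbb R^N\to\mathbb R^{V_1}$. Lemma~\ref{lem:reduced} still applies, and we only have to deal with the vectors at which $g$ and $\hat g$ differ.

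\begin{lemma}\label{lem:odd}\hfill
\begin{enumerate}[(i)]
\item If $g(\vect w)<\hat g(\vect w)$, then $\vect w=\one+\vect c(\vect\gamma)$ with $\|\vect\gamma\|_\infty<1/2$.
\item For $j\in\mathbb Z$ and $\vect\gamma\neq\vect0$, the function $s\mapsto g(j\one+s\vect c(\vect\gamma))$ is affine for $0\leq s\leq1/(2\|\vect\gamma\|_\infty)$. Its value $g(j\one)$ at $s=0$ is $0$ for $j\leq0$, $k$ for $j=1$, and $(j-1)\ell$ for $j\geq2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\sigma_v=\xi(K_v)-1$. The hyperplanes $\sigma_v=0$ cut the cube into cells on which the objective in~\eqref{eq:relax} is affine. The only non-integral vertex of these cells is $\frac12\one$. So if $g(\vect w)<\hat g(\vect w)$, this point is the unique maximizer. With $\vect w=\one+\vect c(\vect\gamma)$, the objective is a constant plus $\sum_v((\frac12+\gamma_v)\sigma_v-\sigma_v^+)$. The $\sigma_v$ are affine coordinates centred at $\frac12\one$, so $|\gamma_v|<1/2$ for all $v$. This proves (i).

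For (ii), note that $|sc_i(\vect\gamma)|\leq1$. If $j\leq-1$, all weights are non-positive and $g=0$. If $j=0$, all weights are at most $1$, so deleting an edge that meets another chosen edge never lowers the objective. Then $g$ is the maximum weight of a matching, which is linear in $s$. If $j=1$, the objective at a binary $\vect\xi$ is
\[\frac\ell2+s\gamma(N)+\sum_{v\in N}\Bigl(s\gamma_v\sigma_v-\frac{|\sigma_v|}{2}\Bigr).\]
Every term of the last sum is non-positive. Since $\ell$ is odd, some $\sigma_v$ is non-zero, and every vector $\vect\sigma$ with a single non-zero entry $\pm1$ occurs. Hence $g=k+s\gamma(N)+s\|\vect\gamma\|_\infty$. Finally, substituting $\one-\vect\xi$ for $\vect\xi$ gives $g(\vect w)=g(2\cdot\one-\vect w)+w(V_1)-\ell$, which reduces $j\geq2$ to $j\leq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
The values $g(\vect0)=0$, $g(\one)=k$ and $g(2\cdot\one)=\ell$ show that~\eqref{eq:o1}--\eqref{eq:o3} hold at all binary points of $\mathit{BQP}_n$. Let $P$ be the polytope in the theorem. It satisfies all inequalities of $P(B,m)$. By continuity and Lemma~\ref{lem:upper}, it is enough to prove $\LB_P(\vect x)\geq\max\Psi$ for $\vect x\in(0,1)^n$.

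We have $g(\vect w-t\one)\geq\sum_iw_i^+-C$ for a constant $C$, so $\Psi(\vect w)\to-\infty$ as $\|\vect w\|\to\infty$. The maximizers of the concave function $\Psi$ therefore form a compact convex set. Let $\vect w$ be an extreme point of this set. If $g$ and $\hat g$ agree at $\vect w-t\one$ for all $0\leq t\leq m$, then we are done by Lemmas~\ref{lem:main} and~\ref{lem:reduced}.

Otherwise $\vect w=(t+1)\one+\vect c(\vect\gamma)$ with $0\leq t\leq m$ and $\|\vect\gamma\|_\infty<1/2$. If $\vect\gamma\neq\vect0$, then by Lemma~\ref{lem:odd}(ii) the function $\Psi$ is affine on a segment that has $\vect w$ in its relative interior. It is then constant there, contrary to the choice of $\vect w$. Hence $\vect w=(t+1)\one$, and we evaluate $\Psi(\vect w)$ by~\eqref{eq:abel}.

For $t=0$ we get $\Psi(\vect w)=x(V_1)+kx_1-k$, which is at most $y(E)$ by~\eqref{eq:o1} and $\vect y\geq\vect0$. For $1\leq t<m$ we get
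\[\Psi(\vect w)=\sum_{j<t}\sum_{i\in V_1}(x_i+x_j-1)+\bigl(2x(V_1)+(k+1)x_t+kx_{t+1}-\ell\bigr).\]
This is at most $y(E)$ by the McCormick inequalities and~\eqref{eq:o3} for the pair $(t,t+1)$. For $t=m$ the term $kx_{t+1}$ is absent, and we use~\eqref{eq:o2} instead.
\end{proof}

\section{Conclusion}\label{sec:end}

The formulations for even wheels and complete split graphs have a common explanation: as vertices of the independent set are switched on, optimal potentials on $B$ can be chosen to move monotonically. This is always possible for a single step, and it can fail at the second step when two branch nodes are connected.

For $m\geq2$ our results do not decide every individual bipartite graph. They leave open the graphs that have two branch nodes in one component but contain no $H_\ell$.

\begin{problem}
For which of these graphs $B$ are the McCormick and clique inequalities exact for $G(B,m)$ for every $m$?
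\end{problem}

Odd cycles are the only non-bipartite graphs for which we have given a formulation. Inequality~\eqref{eq:o1} is a lifted odd-set inequality of the matching polytope, which suggests the following question.

\begin{problem}
Is there an explicit family of lifted odd-set inequalities whose addition makes $P(B,1)$ exact for every graph $B$?
\end{problem}

\end{document}
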